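# On the Closeness of the Minima of Function Weighted Empirical Type Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two empirical processes separated by a small time lag need not be uniformly close when their weights range over a large family. We show that the minima of their integrated versions are close all the same. The variables are independent, with bounded densities whose logarithms are Lipschitz. Lags of order $n^{-1/2}$ are allowed if the squared radius and the Rademacher average of the family are $o(\sqrt n/\log n)$.

Consequently, an approximate minimizer whose error lies in such a family solves the linearized estimating equation in every direction with entries $O(n^{-1/2})$ along which the penalty is nearly flat. The loss needs only a derivative of bounded variation. No convexity is required of the loss, the model or the penalty. The size condition is sharp up to the logarithm. We apply the result to nonparametric regression with smoothness $s>d/2$. Under further conditions on the errors and the design, we also apply it to rank regression with discontinuous scores and $p=o(\sqrt n/\log n)$ covariates.

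*AMS 2020 Subject Classification:* Primary 62G20. Secondary 60E15, 62G30, 62J05.

*Key Words and Phrases:* Weighted empirical process, time lag, Efron–Stein inequality, semiparametric M-estimation, rank regression.

## 1 Introduction

Many estimators minimize a random target function that is too rough to be differentiated twice. The usual remedy is to replace its derivative by a linear function, uniformly over a neighborhood of the true parameter; see Jurečková (1969) for rank statistics. When the derivative has jumps, this calls for the uniform closeness of two weighted empirical processes separated by a small time lag. Zhou (Technical Report 330) proves such a lemma for non-identically distributed variables and one fixed sequence of weight functions.

Uniformity is expensive when the parameter is large. For smooth target functions the familiar requirement is an error of order $o(n^{-1/4})$. This corresponds to $p=o(n^{1/2})$ coefficients, or to a regression function with $s>d/2$ derivatives in $d$ variables. With jumps, the uniform method asks for $p=o(n^{1/3})$ up to logarithms (Welsh 1989, He and Shao 2000), or for $s>d$ (Chen, Linton and Van Keilegom 2003).

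Better conditions are known if the estimator is changed, by sample splitting (Chernozhukov et al. 2018) or by smoothing the loss (He et al. 2023). They are also known for leave-one-out stable estimators (Chen, Syrgkanis and Austern 2022), and for quantile regression with fixed effects (Galvao, Gu and Volgushev 2020).

Here we dispense with uniformity. Theorem 1 shows that the *minima* of two lagged processes are close, even where the processes are far apart. It needs a stronger condition on the distributions than Zhou's lemma, namely (1) below. Theorem 2 shows that closeness of the minima is enough to linearize the estimating equation. Thus, under (1) and up to a logarithm, a loss whose derivative has bounded variation behaves like a smooth one, in any direction with entries $O(n^{-1/2})$ along which the penalty is nearly flat. This covers quantile losses and nonconvex losses such as $\min(x^2,1)$, over arbitrary models and with no stability assumption. Theorem 3 treats the rank estimators of Jurečková (1971) and Jaeckel (1972), for identically distributed errors satisfying a tail condition.

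## 2 The Closeness Theorem

Let $X_1,\dots,X_n$, $n\ge3$, be independent with $P(X_i<t)=U_i(t)$. We assume that they have positive densities $u_i$ with

$$u_i(x)\le K,\qquad |\log u_i(x)-\log u_i(y)|\le\Lambda|x-y|,\tag{1}$$

where $\Lambda\ge1$. The constant $K$ is fixed, while $\Lambda$, the distributions, and the sets and vectors below may depend on $n$. The logistic, double exponential and Student laws satisfy (1) with a fixed $\Lambda$. Normal errors are treated at the end of Section 3. Integrating $u_i(y)\ge u_i(x)e^{-\Lambda|x-y|}$ over $y$ shows that $u_i\le\Lambda/2$.

We write $|v|$ for the Euclidean norm and $\sigma_1,\dots,\sigma_n$ for independent random signs.

The first lemma is in the spirit of Efron and Stein (1981). It bounds the effect of moving all the variables at once by the effects of moving them one at a time. The motion need not be reversible, and this is what will let us handle a time lag.

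**Lemma 1** *Let $(X_i^{(j)})_{j\in\mathbb Z}$, $i=1,\dots,n$, be independent stationary sequences, and let $Z(X^{(0)})$ be square integrable. Let $X^{i,j}$ be $X^{(0)}$ with its $i$th coordinate replaced by $X_i^{(j)}$. Then*

$$E\big[Z(X^{(1)})-Z(X^{(0)})\big]^2\le\sum_{i=1}^n\sum_{j=1}^\infty\frac1{j^2}\,E\big[Z(X^{i,j})-Z(X^{(0)})\big]^2 .$$

PROOF: The field $Z_{\mathbf j}=Z(X_1^{(j_1)},\dots,X_n^{(j_n)})$, $\mathbf j\in\mathbb Z^n$, is stationary. By Herglotz's theorem there is a finite measure $\varsigma$ on $[-\pi/2,\pi/2]^n$ with

$$E(Z_{\mathbf j}-Z_{\mathbf 0})^2=\int\sin^2(\mathbf j\cdot\theta)\,\varsigma(d\theta).$$

The Fourier series of $|\sin x|$ gives

$$\sin^2\Big(\sum_i\theta_i\Big)\le\sum_i|\sin\theta_i|=\frac8\pi\sum_i\sum_{j\ge1}\frac{\sin^2(j\theta_i)}{4j^2-1}\le\sum_i\sum_{j\ge1}\frac{\sin^2(j\theta_i)}{j^2}.$$

Integrate with respect to $\varsigma$. $\diamond$

The second lemma is the contraction principle of Ledoux and Talagrand (1991), with an additive term as in Meir and Zhang (2003).

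**Lemma 2** *Let $\chi_1,\dots,\chi_n$ be independent random functions on $\mathbb R$, each with Lipschitz constant one and $\chi_i(0)=0$. For any $A\subset\mathbb R^n\times\mathbb R$,*

$$E\sup_{(v,b)\in A}\Big\{\sum_i[\chi_i(v_i)-E\chi_i(v_i)]-2b\Big\}\le2E\sup_{(v,b)\in A}\Big\{\sum_i\sigma_iv_i-b\Big\}.$$

PROOF: By symmetrization the left side is at most $2E\sup\{\sum\sigma_i\chi_i(v_i)-b\}$. Fix everything except $\sigma_1$, and let $r(v,b)$ collect the other terms. The average of the supremum over $\sigma_1$ is half the supremum, over pairs of points of $A$, of

$$\chi_1(v_1)-\chi_1(v_1')+r(v,b)+r(v',b').$$

Bound the first difference by $|v_1-v_1'|$, and drop the absolute value by symmetry. This replaces $\chi_1$ by the identity. Repeat for $i=2,\dots,n$. $\diamond$

Let $\nu$ be a signed measure on the line with total variation one. For weight functions $f=(f_1(t),\dots,f_n(t))$ and constant lags $\xi=(\xi_1,\dots,\xi_n)$, put

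$$G_\xi(f)=\sum_{i=1}^n\int\!\!\int_0^{f_i(t)}\Big[I_{[X_i<t+y+\xi_i]}-U_i(t+y+\xi_i)\Big]\,dy\,\nu(dt).\tag{2}$$

This is the integrated form in which Zhou's process $\sum f_i(t)[I_{[X_i<t+\xi_i]}-U_i(t+\xi_i)]$ enters a target function.

We say that a family $\mathcal F$ of such $f$, possibly listed with repetitions, has *size* $D\ge1$ if all the vectors $f(t)$ lie in a set $T\subset\mathbb R^n$ containing $0$, and

$$E\sup_{v\in T}\Big\{\sum_i\sigma_iv_i-|v|^2\Big\}\le D,\qquad\sup_{f\in\mathcal F}\int|f(t)|^2\,|\nu|(dt)\le D.\tag{3}$$

A typical case is a ball of radius $\sqrt p$ in a $p$-dimensional space of constant weights. It has size $p$.

**Theorem 1** *Assume (1). Let $\mathcal F$ have size $D$, and let $|\xi_i|\le a$ for all $i$, where $a\ge1/n$. Put $\epsilon=\Lambda aD\log n$. There is an absolute constant $C$ such that, for every nonrandom real function $g$ on $\mathcal F$ that is bounded below,*

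$$E\Big|\inf_{f\in\mathcal F}\{G_\xi(f)+g(f)\}-\inf_{f\in\mathcal F}\{G_0(f)+g(f)\}\Big|\le C(\sqrt\epsilon+\epsilon).\tag{4}$$

PROOF: The pairs $(f,g(f))$ lie in the separable space $L^2(|\nu|)^n\times\mathbb R$, and (2) is continuous in $f$. We may therefore take $\mathcal F$ countable, and then finite by Fatou's lemma. Minimizers are chosen by a fixed rule.

Suppose the $\chi_i(t,y)$ are independent over $i$, vanish at $y=0$, and have Lipschitz constant $\ell$ in $y$. Then

$$E\max_{f\in\mathcal F}\Big(\int\sum_i\big[\chi_i(t,f_i(t))-E\chi_i(t,f_i(t))\big]\,|\nu|(dt)\Big)_+\le4\ell D.\tag{5}$$

Indeed, take $\ell=1$. Lemma 2 with $b=|v|^2$ bounds the integrand by $2|f(t)|^2$ plus a nonnegative variable that is free of $f$ and has mean at most $2D$. The same bound holds with $\nu$ in place of $|\nu|$, since a sign can be absorbed in $\chi_i$.

Put

$$k(x,y)=\int_0^yI_{[x<w]}\,dw,\qquad H_i(x,f)=\int k(x-t,f_i(t))\,\nu(dt),$$

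$$Z(x)=\min_f\Big\{\sum_i[H_i(x_i,f)-EH_i(X_i,f)]+g(f)\Big\}.$$

The second infimum in (4) is $Z(X)$. Call the first one $Z_\xi$. Note that

$$|k(x',y)-k(x,y)|\le\min(|x'-x|,|y|)\,I_{[|x'-x|\ge|x|-|y|]}.\tag{6}$$

*Step 1: a stationary version of the lag.* We use a regeneration device similar to Nummelin's (1978). Consider the Markov chain that moves from $x$ to $x-\xi_i$ with probability

$$\pi_i(x)=e^{-\Lambda|\xi_i|}\,u_i(x-\xi_i)/u_i(x),$$

and otherwise moves to a fresh draw from $u_i$. By (1), $1-2\Lambda a\le\pi_i\le1$.

If the chain starts from $u_i$, moves of the first kind contribute $e^{-\Lambda|\xi_i|}u_i$ to the density of the next state. Hence $u_i$ is stationary. It also follows that, given the next state, the move was of the first kind with probability $e^{-\Lambda|\xi_i|}$.

Let $X_i^{(j)}$ be independent stationary chains of this type, with $X^{(0)}=X$. Given either $X_i^{(0)}$ or $X_i^{(j)}$, we have

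$$X_i^{(j)}=X_i^{(0)}-j\xi_i\quad\text{except with conditional probability at most }\min(1,2\Lambda aj).\tag{7}$$

*Step 2: $Z(X^{(1)})$ is close to $Z(X)$.* Let $\hat f$ be the minimizer in $Z(X)$. Bound $Z(X^{i,j})-Z(X)$ from above by inserting $\hat f$ in $Z(X^{i,j})$. Bound it from below by inserting the minimizer of $Z(X^{i,j})$ in $Z(X)$. Since $X^{i,j}$ has the law of $X$, (6), (7) and the Cauchy–Schwarz inequality give

$$E[Z(X^{i,j})-Z(X)]^2\le\sum_\pm E\!\int\big[k(X_i-t\pm j\xi_i,\hat f_i(t))-k(X_i-t,\hat f_i(t))\big]^2|\nu|(dt)+2\min(1,2\Lambda aj)\,E\!\int\hat f_i^2\,d|\nu|.$$

We multiply by $j^{-2}$ and sum over $i$ and $j$. Splitting the sum at $j=n$ shows that the last terms contribute at most $C\Lambda aD\log n$.

For the other terms, put $\chi(x,y)=y^2/(|x|+|y|)$, with $\chi(0,0)=0$. We claim that, for either sign,

$$\sum_{j\ge1}j^{-2}\big[k(x\pm j\xi_i,y)-k(x,y)\big]^2\le9|\xi_i|\,\chi(x,y).$$

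To see this, use (6) and the bound $\sum_{j\ge A}j^{-2}\le2/A$, valid for all $A>0$. If $|x|\le2|y|$, the sum is at most $3|\xi_iy|$, and $|y|\le3\chi(x,y)$. If $|x|>2|y|$, it is at most $2|\xi_i|y^2/(|x|-|y|)\le6|\xi_i|\chi(x,y)$.

The function $\chi$ has Lipschitz constant one in $y$, so (5) applies to it. Since $u_i\le\Lambda/2$,

$$E\chi(X_i-t,y)\le\Lambda y^2\log\Big(1+\frac1{\Lambda|y|}\Big)\le\Lambda y^2\log(n+1)+\frac1n .$$

Therefore

$$E\int\sum_i\chi(X_i-t,\hat f_i(t))\,|\nu|(dt)\le\Lambda D\log(n+1)+1+4D.$$

Lemma 1 now yields $E[Z(X^{(1)})-Z(X)]^2\le C\epsilon$.

*Step 3: $Z(X^{(1)})$ is close to $Z_\xi$.* Write $W=X-\xi$ and $W'=X^{(1)}$, and put

$$d_i(f)=H_i(W_i',f)-H_i(W_i,f)-E[H_i(W_i',f)-H_i(W_i,f)].$$

The minimizer $\tilde f$ in $Z_\xi$ is a function of $W$, and $Z(W')-Z_\xi\le\sum_id_i(\tilde f)$. Given $W$, the summands are independent. By (6) and (7), their conditional variances add up to at most $2\Lambda aD$.

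The conditional mean of the sum is the integral in (5), taken with respect to $\nu$ at $f=\tilde f$, for

$$\chi_i(t,y)=E\big[k(W_i'-t,y)-k(W_i-t,y)\,\big|\,W_i\big].$$

By (7), this function has Lipschitz constant $2\Lambda a$ in $y$. Hence

$$E\big(Z(W')-Z_\xi\big)_+\le\sqrt{2\Lambda aD}+8\Lambda aD.$$

The negative part obeys the same bound: use the minimizer in $Z(W')$ and condition on $W'$. Together with Step 2, this proves (4). $\diamond$

The two processes in Theorem 1 can be far apart. Take standard logistic variables, $\nu$ the unit mass at $0$, and $\xi_i=n^{-1/2}$. Let $\mathcal F$ consist of the constant weights with $\sum|f_i|\le D$ and $\max|f_i|\le1$, where $D\to\infty$ and $D=o(\sqrt n/\log n)$. This family has size $D$, so the right side of (4) tends to zero.

Now put $\delta=\sqrt{D/n}$. Let $f_i=\delta$ when $n^{-1/2}<X_i<\delta$, and $f_i=0$ otherwise. There are $(1+o_P(1))n\delta/4$ nonzero weights, so $f\in\mathcal F$ with probability tending to one. Each contributes at least $n^{-1/2}(1-\delta/4)$ to $G_\xi(f)-G_0(f)$. Thus

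$$\sup_{\mathcal F}|G_\xi-G_0|\ge(1+o_P(1))\sqrt D/4\to\infty.$$

## 3 The Estimators

We now show that closeness of the minima can take the place of uniform closeness. Following Knight (1998), we write target functions in the form $F(f)=G_0(f)+M_0(f)$, where

$$M_\xi(f)=\sum_i\int\!\!\int_0^{f_i(t)}[U_i(t+y+\xi_i)-U_i(t)]\,dy\,\nu(dt).$$

Vectors are regarded as constant functions of $t$. Let $z$ be a nonrandom vector with

$$|z|\le1,\qquad\max_i|z_i|\le a,\qquad a\ge1/n,\qquad\Lambda aD\log n\to0.\tag{8}$$

The typical case has $\Lambda$ fixed, $a=O(n^{-1/2})$ and $D=o(\sqrt n/\log n)$. The linearized estimating equation in the direction $z$ is $L(f)=S$, where

$$L(f)=\sum_iz_i\int u_i(t)f_i(t)\,\nu(dt),\qquad S=\sum_iz_i\int\big[U_i(t)-I_{[X_i<t]}\big]\,\nu(dt).$$

**Lemma 3** *Assume (1) and (8). Let $\mathcal F$ have size $D$, and let $\Pi$ be a nonrandom real function on $\mathcal F$ that is bounded below. Suppose that $\hat f\in\mathcal F$ with probability tending to one and that, for every fixed $\eta\in[-1,1]$,*

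$$F(\hat f)+\Pi(\hat f)\le\inf_{f\in\mathcal F}\{F(f+\eta z)+\Pi(f)\}+o_P(1).\tag{9}$$

*Then $L(\hat f)-S\to0$ in probability.*

Comparing an estimator with its translates is a standard idea; see Shen (1997). Here we translate the whole part of $\mathcal F$ that lies in a half space.

PROOF: Splitting the inner integral at $\eta z_i$ gives

$$F(f+\eta z)=F(\eta z)+G_{\eta z}(f)+M_{\eta z}(f).$$

By (1), $u_i$ has Lipschitz constant $K\Lambda$. Hence, uniformly on $\mathcal F$,

$$|M_{\eta z}(f)-M_0(f)-\eta L(f)|\le K\Lambda a(D+\sqrt D)\to0.$$

Also, since $u_i\le K$,

$$E|F(\eta z)+\eta S|=E\Big|\sum_i\int\!\!\int_0^{\eta z_i}\big[I_{[X_i<t+y]}-I_{[X_i<t]}\big]dy\,\nu(dt)\Big|\le K\eta^2/2.$$

Fix $s\in\mathbb R$, $\delta>0$ and $0<\eta\le1$. Let $\mathcal F_s=\{f\in\mathcal F:L(f)\ge s\}$, which we may suppose nonempty, and put $A=\inf_{\mathcal F_s}(F+\Pi)$. Theorem 1, applied to $\mathcal F_s$ with $g=M_0+\Pi$, gives

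$$\inf_{f\in\mathcal F_s}\{F(f-\eta z)+\Pi(f)\}\le F(-\eta z)-\eta s+A+o_P(1).$$

On the event $\hat f\in\mathcal F_s$, the left side is at least $A-o_P(1)$ by (9). On that event, therefore, $\eta s\le F(-\eta z)+o_P(1)$. Markov's inequality shows that

$$\limsup_nP\big(L(\hat f)\ge s,\ S\le s-\delta\big)\le K\eta/\delta .$$

Since $\eta$ is arbitrary, the probability tends to zero. In the same way, $P(L(\hat f)\le s,\ S\ge s+\delta)\to0$.

Finally, $ES^2\le1$, so $S$ is tight. Letting $s$ run over a finite grid of mesh $\delta$ completes the proof, as in Ghosh (1971). $\diamond$

Now let $Y_i=\mu_i+X_i$, where $\mu$ is nonrandom. Let $\Pi:\mathbb R^n\to[0,\infty]$ be any nonrandom penalty. A model is imposed by setting $\Pi=\infty$ outside it. We call $\hat\mu$ an *approximate minimizer* of a target function if its value there is finite and within $o_P(1)$ of the infimum.

Write $R(T)=E\sup_{v\in T}\sum\sigma_iv_i$. We suppose that, for some nonrandom set $T\ni0$ and some $D\ge1$,

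$$P(\hat\mu-\mu\in T)\to1,\qquad\sup_{v\in T}|v|^2\le D,\qquad R(T)\le D.\tag{10}$$

We also suppose that, for every fixed $\eta\in[-1,1]$,

$$\Pi(\mu+v+\eta z)\le\Pi(\mu+v)+o(1)\quad\text{uniformly in }v\in T.\tag{11}$$

Condition (10) is what a standard proof of a rate of convergence supplies. It involves only the fitted values, and no class of indicator functions. Condition (11) holds trivially when $z$ is an unpenalized direction of the model.

**Theorem 2** *Let $\rho$ be a fixed absolutely continuous function whose derivative $\psi$ has bounded variation. Suppose $E\psi(X_i)=0$, and put $\gamma_i=\int u_i\,d\psi$. Let $\hat\mu$ be an approximate minimizer of $\sum_i\rho(Y_i-m_i)+\Pi(m)$. If (1), (8), (10) and (11) hold, then*

$$\sum_iz_i\gamma_i(\hat\mu_i-\mu_i)=\sum_iz_i\psi(X_i)+o_P(1).\tag{12}$$

PROOF: Rescale so that $\nu=d\psi$ has total variation one. Because $E\psi(X_i)=0$, we have $\psi(x)=\int[U_i(t)-I_{[x<t]}]\nu(dt)$ for almost every $x$. Hence

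$$\sum_i[\rho(X_i-v_i)-\rho(X_i)]=F(v).$$

The family $\{v\in T:\Pi(\mu+v)<\infty\}$ has size $D$. Approximate minimality and (11) give (9), with penalty $\Pi(\mu+v)$. Apply Lemma 3. $\diamond$

The last condition in (8) cannot be relaxed to $aD=O(1)$. Take $p$ groups of $p$ observations each, with $p$ even. Let the errors be standard logistic and $\rho(x)=|x|$, and fit one constant to each group. The lower and the upper group medians give two exact minimizers, $\hat\mu^-$ and $\hat\mu^+$. By the law of large numbers, both satisfy (10) with $T$ a ball in the model and $D=O(p)$.

For $z_i=a=1/p$, the difference $z'(\hat\mu^+-\hat\mu^-)$ is the sum of the $p$ middle spacings. Since $u_i\le1/4$, it is at least four times the sum of the corresponding uniform spacings, and the latter sum tends to one. So (12) fails for at least one of the two minimizers.

The next result verifies (10) and (11) in nonparametric regression. Let $\mathcal M$ be a linear space of functions with a norm $J(m)\ge\sup|m|$. Let $\mu_i=m_0(w_i)$ for a fixed $m_0\in\mathcal M$. Suppose that, for every $\delta>0$, the unit ball of $J$ can be covered by $\exp(K\delta^{-\beta})$ balls of radius $\delta$ in the seminorm $(n^{-1}\sum m(w_i)^2)^{1/2}$. For Hölder smoothness $s$ on $[0,1]^d$ we have $\beta=d/s$.

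**Corollary 1** *Assume (1) and $0<\beta<2$. Let $\rho$ be as in Theorem 2, with $E[\rho(X_i-y)-\rho(X_i)]\ge c\min(y^2,1)$ for a fixed $c>0$ and all $i,y$. Let $\hat m$ be an approximate minimizer of $\sum\rho(Y_i-m(w_i))+\lambda J(m)^2$, where*

$$n^{\beta/(2+\beta)}\le\lambda=o\big(\sqrt n/(\Lambda\log n)\big).$$

*Then, for every fixed $q\in\mathcal M$,*

$$n^{-1/2}\sum_iq(w_i)\big[\gamma_i(\hat m-m_0)(w_i)-\psi(X_i)\big]\to0\quad\text{in probability.}$$

PROOF: For $r\ge1$, let $T_r$ consist of the vectors $(e(w_i))$ with $e\in\mathcal M$, $J(e)\le r$ and $\sum e(w_i)^2\le r^4\lambda$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) gives

$$R(T_r)\le C\sqrt n\int_0^{r^2\sqrt{\lambda/n}}(r/\delta)^{\beta/2}d\delta\le Cr^{2-\beta/2}\lambda .$$

Put $\Gamma(e)=\sum\min(e(w_i)^2,1)+\lambda J(e)^2$. If $\Gamma(e)\le r^2\lambda$, then $(e(w_i))\in T_r$.

Let $\hat e=\hat m-m_0$. Comparing $\hat m$ with $m_0$ shows that $c'\Gamma(\hat e)\le-G_0(\hat e)+C\lambda$, for some $c'>0$, on an event of probability tending to one. By Lemma 2 and Markov's inequality, for large $r$ the part of this event on which $r^2\lambda/4<\Gamma(\hat e)\le r^2\lambda$ has probability at most $Cr^{-\beta/2}$. Summing over dyadic $r$ gives $\Gamma(\hat e)=O_P(\lambda)$.

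We may assume $J(q)\le1$. Take $z_i=q(w_i)/\sqrt n$, $T=T_r$ and $D=Cr^4\lambda$, with $r\to\infty$ so slowly that (8) holds. Then (10) holds as well. The penalty on a vector of fitted values is $\lambda$ times the infimum of $J^2$ over the functions that interpolate it. On $\mu+T$ it changes by $O(\lambda r/\sqrt n)=o(1)$ along $\eta z$. This is (11), and Theorem 2 applies. $\diamond$

For example, consider the partially linear model $Y=\theta_0V+b_0(W)+X$. Let the observations be independent and identically distributed, with $|V|\le1$ and $W\in[0,1]^d$. Take $J=|\theta|+\|b\|_{C^s}$ with $s>d/2$, and suppose that the hypotheses of Corollary 1 hold given the covariates, with fixed constants. Then $\gamma=\gamma(V,W)$ is bounded above and bounded away from zero.

Suppose also that $b^*=E(\gamma V\mid W)/E(\gamma\mid W)$ belongs to $C^s$, and that $q=V-b^*(W)$ is not almost surely zero. The bound on $\Gamma(\hat e)$ and the uniform law of large numbers make $\hat m$ consistent in $L^2$. Since $E\gamma q^2>0$, both $\hat\theta$ and $\hat b$ are then consistent. As $b$ ranges over a Hölder ball, the functions $\gamma qb$ form a Donsker class with mean zero. So $\hat b-b_0$ contributes $o_P(1)$ in Corollary 1, and

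$$\sqrt n(\hat\theta-\theta_0)\to N\big(0,\ E[q^2\psi(X)^2]/(E\gamma q^2)^2\big)\quad\text{in distribution.}$$

We turn to rank estimators, for which the weights must be allowed to depend on $t$. Let the $X_i$ have a common distribution $U$, with density $u$ and quantile function $Q$. Suppose that

$$u\ge c\,U(1-U)\quad\text{for a fixed }c>0.\tag{13}$$

Every log-concave density satisfies (13) for some $c$.

Let $\varphi$ be a fixed nondecreasing, nonconstant function on $[0,1]$ with $\int\varphi=0$. We assume that $\varphi$ is Lipschitz on $[0,\tau_0]$ and on $[1-\tau_0,1]$ for some $\tau_0>0$. In between it may have jumps and a singular part. Jaeckel's dispersion and the corresponding slope are

$$\Delta(r)=\sum_{j=1}^nr_{(j)}\;n\!\int_{(j-1)/n}^{j/n}\varphi(\tau)\,d\tau,\qquad\gamma=\int u(Q(\tau))\,d\varphi(\tau).$$

**Theorem 3** *Let the errors and $\varphi$ be as just described, and let $\hat\mu$ be an approximate minimizer of $\Delta(Y-m)+\Pi(m)$. Suppose that (1), (8), (10), (11) and (13) hold, with $D\ge\log n$ and $\sum z_i=0$. Then*

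$$\gamma\sum_iz_i(\hat\mu_i-\mu_i)=\sum_iz_i\varphi(U(X_i))+o_P(1).$$

PROOF: Rescale so that $\nu=d(\varphi\circ U)$ is a probability measure. Let $\rho_\tau(x)=x(\tau-I_{[x<0]})$, and let $Q_r$ be the empirical quantile function of a vector $r$. The minimum of $\sum\rho_\tau(r_i-b)$ is attained at $b=Q_r(\tau)$, and it equals $n\int_0^1Q_r(s)(\tau-I_{[s<\tau]})\,ds$. Its integral with respect to $d\varphi(\tau)$ is $\Delta(r)$. Thus $\Delta$ is a composite quantile criterion in the sense of Zou and Yuan (2008). In our notation,

$$\Delta(X-v)=B+\min_\alpha F(v+\alpha).\tag{14}$$

Here $B=\int\sum\rho_\tau(X_i-Q(\tau))\,d\varphi(\tau)$ is free of $v$, and $v+\alpha$ stands for the weights $v_i+\alpha(t)$. The minimum is attained at $\alpha_v(t)=Q_{X-v}(U(t))-t$. We claim that

$$\sup_{v\in T}\;n\int\alpha_v^2\,d\nu=O_P(D).\tag{15}$$

First consider the tails, where $U(t)\notin[\tau_0,1-\tau_0]$. There $d\varphi\le C\,d\tau$. Sorting two vectors does not increase their Euclidean distance, so the tails contribute at most

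$$C|v|^2+Cn\int_0^1(Q_X-Q)^2d\tau .$$

The last integral is a squared Wasserstein distance, which is convex in each distribution. Comparison with an independent sample therefore gives $E\,n\int(Q_X-Q)^2\le2\sum_j\operatorname{Var}X_{(j)}$.

By (13), $X_{(j)}$ is a function of the logit of $U(X_{(j)})$ with Lipschitz constant $1/c$. This logit is distributed as the difference of the logarithms of independent gamma variables with shapes $j$ and $n+1-j$. Its variance is at most $2/j+2/(n+1-j)$. Hence the tails contribute $O_P(D+\log n)$.

Next let $U(t)\in[\tau_0,1-\tau_0]$. Write $F^t=G^t+M^t$ for $F=G_0+M_0$ with $\nu$ replaced by the unit mass at $t$. By (1) and (13), for some $c_1>0$,

$$c_1\sum_i\min(w_i^2,1)\le M^t(w)\le K|w|^2/2.\tag{16}$$

For every real $t$ and every $\kappa>0$, Lemma 2 gives $E\sup_TG^t\le2R(T)$ and

$$E\sup_{v\in T,\ \alpha\in\mathbb R}\{-G^t(v+\alpha)-\kappa n\alpha^2\}\le2R(T)+1/\kappa.\tag{17}$$

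Let $\alpha'$ be $\alpha_v(t)$ truncated to $[-1,1]$. By convexity, $F^t(v+\alpha')\le F^t(v)$. By (16), $M^t(v+\alpha')\ge c_1(n\alpha'^2/2-D)$ and $M^t(v)\le KD/2$. Taking $\kappa=c_1/4$ in (17), we obtain

$$E\sup_{v\in T}n\min(\alpha_v(t)^2,1)\le CD,$$

uniformly over these $t$.

By (8), $D=o(n)$. So, with probability tending to one, $|\alpha_v|<1$ at both $Q(\tau_0)$ and $Q(1-\tau_0)$, for all $v\in T$. Since $Q_{X-v}$ is monotone, $|\alpha_v|$ is then bounded by a constant between these two points. The truncation can therefore be removed, and integrating over $t$ proves (15).

Choose $b_n\ge1$ tending to infinity so slowly that (8) holds with $4b_nD$ in place of $D$. Let $\mathcal F$ consist of the weights $v+\alpha$ with

$$v\in T,\qquad\Pi(\mu+v)<\infty,\qquad n\int\alpha^2d\nu\le b_nD,$$

and give them the penalty $\Pi(\mu+v)$. Their values lie in $T+\mathbb R\mathbf 1$. Since $|v+\alpha\mathbf 1|^2\ge n\alpha^2/2-D$, the first expression in (3) is at most $2D+1/2$ for this set. So $\mathcal F$ has size $4b_nD$.

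Put $\hat v=\hat\mu-\mu$ and $\hat f=\hat v+\alpha_{\hat v}$. By (15), $\hat f\in\mathcal F$ with probability tending to one. Approximate minimality, (14) and (11) give (9). Finally, $L(v+\alpha)=\gamma z'v$ because $\sum z_i=0$, and $S=\sum z_i\varphi(U(X_i))$ almost surely. Lemma 3 finishes the proof. $\diamond$

**Corollary 2** *Let the errors and $\varphi$ be as in Theorem 3, with (1) and (13). Let $\mu$ lie in a $p$-dimensional subspace $\mathcal V$ orthogonal to the constants, and let $h$ be the largest diagonal entry of the projection onto $\mathcal V$. Let $\hat\mu$ minimize $\Delta(Y-m)$ over $\mathcal V$. If $z\in\mathcal V$ is a unit vector and*

$$h(p+\log n)\to0,\qquad\Lambda\max_i|z_i|\,(p+\log n)\log n\to0,$$

*then $\gamma z'(\hat\mu-\mu)\to N(0,\int\varphi^2)$ in distribution.*

PROOF: Take $D=b_n(p+\log n)$ with $b_n\to\infty$ slowly, and let $T=\{v\in\mathcal V:|v|^2\le D\}$. Then $R(T)\le\sqrt{pD}$. Shrink $\tau_0$ so that $[\tau_0,1-\tau_0]$ has positive mass under $d\varphi$.

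Let $v\in\mathcal V$ with $|v|^2=D$. For large $n$ we have $|v_i|\le\sqrt{hD}\le1/4$. Since $\sum v_i=0$, considering $|\alpha|\le1/2$ and $|\alpha|>1/2$ separately shows that

$$\sum_i\min((v_i+\alpha)^2,1)\ge D\quad\text{for every real }\alpha.$$

As $M^t\ge0$ for all $t$, (16) gives $M_0(v+\alpha_v)\ge c_2D$ for some $c_2>0$.

The proof of (15) did not use the first part of (10). By (15), and (17) with $\kappa=D^{-1/2}$,

$$\sup_{v\in T}\{-G_0(v+\alpha_v)\}\le O_P(\sqrt{pD})=o_P(D).$$

By (14), with probability tending to one, $\Delta(X-v)>B\ge\Delta(X)$ on the whole sphere $|v|^2=D$. Convexity of $\Delta$ then puts $\hat\mu-\mu$ in $T$. Theorem 3 and the Lindeberg theorem complete the proof. $\diamond$

When $\Lambda$ is fixed, $h=O(p/n)$ and $\max|z_i|=O(n^{-1/2})$, the conditions of Corollary 2 reduce to $p=o(\sqrt n/\log n)$.

Theorems 2 and 3 and their corollaries also hold for standard normal errors, with $\Lambda=2\sqrt{\log n}$. To see this, continue the logarithm of the normal density linearly beyond $\pm\Lambda$, and renormalize. The new density satisfies (1), and it satisfies (13) by log-concavity. The joint law of the sample changes by $O(1/n)$ in total variation, while $U$, the slopes $\gamma$ and $E\psi(X_i)$ change by $O(n^{-3/2})$. A nonzero $E\psi(X_i)$ adds a linear function of $v$ to the target function. This varies by $o(1)$ along $\eta z$, so it can be included in the penalty of Lemma 3. None of these changes affects the conclusions.

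We do not know whether the factor $\log n$ in (8) can be removed.
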